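# Missing Pixels Create a Sparse Term: Effective Model and Sharp Recovery Threshold for Smooth Robust Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth robust tensor completion (SRTC) separates an incomplete video into a low-rank background and a foreground of small total variation. It omits the $\ell_1$ penalty of robust PCA, because that penalty leaves the foreground empty at missing pixels. This study asks what SRTC computes when only a small random fraction $p$ of the pixels is observed. The answer is that sampling brings the $\ell_1$ penalty back. SRTC is asymptotically equivalent to a deterministic low-rank plus smooth plus sparse model of the complete video, in which the $\ell_1$ weight is exactly $6p$ times the total variation weight. The equivalence requires no smoothness of the data, is uniform over the background, and extends to minimizers. The leading relative error in the optimal value is $O(p^{2/3})$, and this order is optimal. As a consequence, sparse moving rectangles are filled in when $6p$ exceeds their space-time ratio of perimeter to volume, and are erased when it is smaller.

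**Keywords:** Robust Tensor Completion, Total Variation, Random Sampling, Minimum Cut, Sharp Threshold.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $H,W,T$ | Height, width, and number of frames |
| $V,\ N$ | Periodic pixel grid and its size $HWT$ |
| $p,\ \varepsilon$ | Sampling rate and $p^{2/3}$ |
| $\Omega,\ \xi$ | Observed set and its indicator |
| $F,\ L,\ S$ | Video, background, and foreground |
| $(r_1,r_2,r_3)$ | Bound on the multilinear rank |
| $\lambda$ | Weight of the total variation |
| $P(A)$ | Perimeter of a set of pixels |
| $J_\Omega,\ K_p$ | Objectives of SRTC and of the effective model |

## 1. Introduction

Robust PCA models the background of a video as low-rank and the foreground as sparse (Candès et al., 2011). When pixels are missing, sparsity is a poor foreground model, since the cheapest value at an unobserved pixel is zero. Shen, Xie, and Kong (2022) therefore proposed SRTC, which penalizes only the space-time total variation of the foreground. In their experiments, foreground detection is nearly unchanged as the missing ratio grows from 10% to 90%.

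It is natural to ask when this stability ends, and what the model does then. A pixel has six neighbors, so a spike of height $\alpha$ has total variation $6\alpha$. An object occupying a space-time region $O$ can be filled in at cost $\alpha P(O)$. It can also be explained by one spike per observed pixel, at cost about $6\alpha p|O|$. The second explanation is the incomplete foreground that SRTC was designed to avoid. Comparing these two candidates does not settle the question, because a minimizer may adapt its level sets to the random samples at every scale, and the background is optimized as well.

The aim of this study is to show that such adaptation has only a lower-order effect. The contributions are the following.

- An effective model for SRTC is identified. It is fully observed and contains a sparse component of relative weight $6p$. For a fixed background, the optimal values agree with leading relative error $O(p^{2/3})$ (Theorem 8), and this order cannot be improved (Theorem 13).
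- The two objectives are compared at all points and for all backgrounds simultaneously. Every SRTC minimizer is thereby close to a near-minimizer of the effective model (Theorem 9).
- A sharp threshold for foreground recovery is derived, with the background unknown. For sparse $a\times b$ rectangles moving $v$ pixels per frame along the side of length $a$, it is
$$p_c=\frac13\Big(\frac{1+v}{a}+\frac1b\Big)$$
(Theorem 12).

Section 2 fixes notation and reviews earlier work. The effective model is introduced in Section 3, and the equivalence is proved in Section 4. Section 5 derives the threshold, and Section 6 concludes. Optimality of the exponent is shown in Appendix A.

## 2. Notation and Research Background

### 2.1 Notation and Lattice Basics

A tensor is a real function on $V=\mathbb Z_H\times\mathbb Z_W\times\mathbb Z_T$. The pixel $x$ is adjacent to $x\pm e_i$ for $i=1,2,3$. As in SRTC, the total variation is anisotropic and periodic:
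$$\mathrm{TV}(U)=\sum_{i=1}^3\mathrm{TV}_i(U),\qquad \mathrm{TV}_i(U)=\sum_x|U_{x+e_i}-U_x|.$$
For $A\subseteq V$, let $P(A)=\mathrm{TV}(1_A)$ and $\mu(A)=\sum_{x\in A}\mu_x$. The positive and negative parts of $\mu$ are $\mu^\pm$. The letters $c,C$ denote positive absolute constants that may change from line to line. The coarea formula reads
$$\mathrm{TV}(U)=\int P(\{U>t\})\,dt.\tag{1}$$

A box is a product of three intervals, and $\Lambda(x,r)=x+[-r,r]^3$ is the cube of radius $r$. Let $\Lambda$ be a box with sides at most $\ell<\min(H,W,T)$. The perimeter of $B\subseteq\Lambda$ is at least twice the total size of its three coordinate projections. Together with the Loomis–Whitney inequality, this gives
$$P(B)\ge6|B|^{2/3},\qquad P(B)\ge 6|B|/\ell,\qquad P(B)\ge10\ \text{ if }|B|\ge2.\tag{2}$$
Let $P(A;\Lambda)$ count the boundary edges of $A$ with both ends in $\Lambda$. Then
$$|A\cap\Lambda|\,|\Lambda\setminus A|\le \ell^4P(A;\Lambda).\tag{3}$$
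To see this, join each point of $A\cap\Lambda$ to each point of $\Lambda\setminus A$ by changing the three coordinates in order. Every path uses a boundary edge, and every edge is used at most $\ell^4$ times.

### 2.2 Related Work

Three directions of research are relevant.

#### 2.2.1 Low-Rank, Smooth, and Sparse Decompositions

Cao et al. (2016) combined a Tucker background with a total variation foreground under compressive measurements. Shen et al. (2023) decomposed a noisy video into low-rank, smooth, and sparse parts. The effective model below is of this last type, but its sparse term is derived from the sampling. Without the background, and as $\lambda\to0$, it becomes the TV-$L^1$ model. That model is known to keep or remove shapes according to ratios of perimeter to volume (Chan and Esedoḡlu, 2005; Duval et al., 2009).

#### 2.2.2 Completion by Total Variation

For total variation interpolation from $m$ random entries of a cubic grid, Cai et al. (2022) bounded the mean squared error by $O((\log N)^{3/2}\sqrt{s/m})$, where $s$ is the gradient sparsity. Wang et al. (2023) and Cao et al. (2026) proved recovery guarantees for a single tensor that is both low-rank and smooth, using regularizers that involve the singular values of its gradients.

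#### 2.2.3 Small Obstacles and Random Fields

Cioranescu and Murat (1982) showed that Dirichlet conditions on many small holes produce a zeroth-order term in the limit. The sparse term found here is a lattice analogue of that effect. Calder et al. (2020) studied spike formation in Laplacian learning at low labeling rates.

Each level set of an SRTC foreground is a ground state of an Ising model in a dilute random field. The proofs below adapt the coarse-graining idea of Chalker (1983) and Fisher et al. (1984) for random fields, and the classical density estimates for perimeter minimizers (Maggi, 2012).

### 2.3 Research Gap Identification

The completion results above give sufficient conditions for accuracy. They do not describe the estimator when recovery fails, and they do not locate the transition. For the scenes of Section 5, which occupy a fraction about $\theta$ of the video, the bound of Cai et al. (2022) is informative only when $p\gg p_c(\log N)^3/\theta$, even with a known background. The present work describes SRTC on both sides of the transition and determines its exact constant.

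## 3. Effective Model

### 3.1 Formulation

Each pixel belongs to $\Omega$ independently with probability $p$. Put $\xi=1_\Omega$ and $\varepsilon=p^{2/3}$. **Throughout the paper, $p\le p_0$ for a small absolute constant $p_0$, and $\min(H,W,T)\ge1/\varepsilon$.**

The video $F\in[0,1]^V$ is fixed. Let $\mathbb L$ be the compact set of tensors in $[0,1]^V$ of multilinear rank at most $(r_1,r_2,r_3)$. After the unobserved entries are eliminated, SRTC is
$$\min_{L\in\mathbb L,\ S}J_\Omega(F-L;S),\qquad J_\Omega(Y;S)=\sum_{x\in\Omega}(Y_x-S_x)^2+\lambda\mathrm{TV}(S).\tag{4}$$
The only change from the original model is that the background is confined to the intensity range.

The *effective model* is
$$\min_{L\in\mathbb L,\ U,\ E}\ p\|F-L-U-E\|_F^2+\lambda\mathrm{TV}(U)+6\lambda p\|E\|_1.\tag{5}$$
Averaging the objective (4) over $\Omega$ would give (5) with $E$ fixed at zero. The sparse component appears because the minimization takes place after the sampling.

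The variable $E$ can be eliminated with the Huber function
$$h(t)=\min_e\{(t-e)^2+6\lambda|e|\}=\begin{cases}t^2,&|t|\le3\lambda,\\ 6\lambda|t|-9\lambda^2,&|t|>3\lambda.\end{cases}$$
It is convex and satisfies
$$|h'|\le6\lambda,\qquad 6\lambda|t|-9\lambda^2\le h(t)\le\min(t^2,6\lambda|t|).\tag{6}$$
For weights $\omega\ge0$, define
$$K_\omega(Y;U)=\sum_x\omega_xh(Y_x-U_x)+\lambda\mathrm{TV}(U).$$
The notation $K_p$ is used for the constant weight $p$, and $K_G$ for the weight $1_G$. Thus (5) minimizes $K_p(F-L;U)$. A star denotes the minimum over the second argument. By truncation, this minimum is attained with entries in $[\min Y,\max Y]$.

**Proposition 1.** *Let $Y$ and $U$ have entries in an interval $I$. Then $K_\Omega(Y;U)\le J_\Omega(Y;U)$. Moreover, some $S\in I^V$ agrees with $U$ outside $\Omega$ and satisfies $J_\Omega(Y;S)\le K_\Omega(Y;U)$. Consequently, $J_\Omega^*(Y)=K_\Omega^*(Y)$ and $\mathbb EJ_\Omega^*(Y)\le K_p^*(Y)$.*

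*Proof.* The first inequality follows from (6). Let $E_x$ attain the minimum defining $h(Y_x-U_x)$, and put $S=U+\xi E$. Each $S_x$ lies between $U_x$ and $Y_x$, and $\mathrm{TV}(S)\le\mathrm{TV}(U)+6\|\xi E\|_1$. This gives the second inequality. Finally, $\mathbb EK_\Omega(Y;U)=K_p(Y;U)$ for every fixed $U$. ∎

### 3.2 Reduction to Minimum Cuts

The next fact is standard (Chambolle, 2005).

**Proposition 2.** *Let $f_x$ be convex Lipschitz functions on $I=[a,b]$, and put $\mu_x^t=-f_x'(t)$, using right derivatives. If $U$ minimizes $\mathrm{TV}(U)+\sum_xf_x(U_x)$ over $I^V$, then $\{U>t\}$ minimizes $P(A)-\mu^t(A)$ for almost every $t\in I$.*

*Proof.* By (1), the objective equals $\sum_xf_x(a)+\int_I(P-\mu^t)(\{U>t\})\,dt$. Since $P$ is submodular, $P-\mu^t$ has a smallest minimizer $M_t$. If $s<t$, then $\mu^s\ge\mu^t$, and submodularity shows that $M_s\cap M_t$ also minimizes $P-\mu^t$. Hence $M_t\subseteq M_s$. The sets $M_t$ are therefore, for almost every $t$, the level sets of one tensor. This tensor minimizes the integrand almost everywhere, so every minimizer must do the same. ∎

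Define the cut energy
$$\Psi(\mu;A)=P(A)+\mu^-(A)+\mu^+(V\setminus A)=P(A)-\mu(A)+\mu^+(V).$$
For $Y,U\in I^V$, put $w_x^t=h'(Y_x-t)/\lambda\in[-6,6]$. Integration in $t$ and Proposition 2 give, respectively,
$$K_\omega(Y;U)=\lambda\int_I\Psi(\omega w^t;\{U>t\})\,dt,\qquad K^*_\omega(Y)=\lambda\int_I\Psi^*(\omega w^t)\,dt.\tag{7}$$

## 4. Equivalence Analysis

The analysis rests on three lemmas. Few samples lie in crowded configurations (Lemma 4). Once these are removed, every minimum cut is regular at all relevant scales (Lemma 6). A regular set gains little by adapting to the samples (Lemma 7).

The scales are $\ell_k=2^k\lceil p^{-1/3}\rceil$ for $0\le k\le k_*$, where $R=\ell_{k_*}$ is the largest such number not exceeding $1/(20\varepsilon)$. Thus $R>1/(40\varepsilon)$.

Divide each of the three cycles into intervals with lengths in $[R,2R]$, and bisect these repeatedly, as evenly as possible. Taking products gives nested partitions $\mathcal Q_k$ of $V$ into boxes with sides in $[\ell_k,2\ell_k]$. Every box of level $k\ge1$ has eight children. Boxes of level $k_*$ are called *top boxes*.

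### 4.1 Regularity of Minimum Cuts

**Definition 3 (Thin set).** A set $G$ is *thin* if $|B\cap G|\le P(B)/10$ for every connected set $B$ with $|B|\ge2$ that lies in a cube of radius $R$.

**Lemma 4 (Few crowded samples).** *There is a thin set $G\subseteq\Omega$, determined by $\Omega$, such that $\mathbb P(x\in\Omega\setminus G)\le Cp^2$ for every $x$.*

*Proof.* Call $x\in\Omega$ crowded if some connected $B\subseteq\Lambda(x,2R)$ satisfies $x\in B$, $|B|\ge2$, and $|B\cap\Omega|>P(B)/10$. Let $G$ consist of the other samples. If a set $B$ as in Definition 3 contains a point $x\in G$, then $B\subseteq\Lambda(x,2R)$. Hence $G$ is thin.

Condition on $x\in\Omega$, and regard $\Lambda(x,2R)$ as a subset of $\mathbb Z^3$. Filling the holes of $B$ keeps it in this cube, loses no samples, and does not increase its perimeter. It therefore suffices to consider sets $B$ with connected complement. The Peierls bound states that at most $C^n$ finite connected subsets of $\mathbb Z^3$ contain $x$, have connected complement, and have perimeter $n$ (Lebowitz and Mazel, 1998).

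For such a set, put $j=\lfloor n/10\rfloor$. By (2), $j\ge1$, and so $n\le20j$. The set witnesses crowding only if it contains $j$ samples other than $x$. This has probability at most $(ep|B|/j)^j$.

For $j\le2$, there are boundedly many sets, each of bounded size, and they contribute $O(p)$. For $j\ge3$, (2) gives $|B|\le n/\varepsilon$, so the contribution is at most
$$\sum_{j\ge3}(Cp^{1/3})^j\le Cp.$$
Multiplying by $\mathbb P(x\in\Omega)=p$ completes the proof. ∎

**Definition 5 (Regular set).** A box is *split* by $A$ if it meets both $A$ and $V\setminus A$. Let $n_k(A)$ count the split boxes of $\mathcal Q_k$. The set $A$ is *regular* if
$$n_k(A)\le C_0P(A)/\ell_k^2\qquad(0\le k\le k_*),$$
where $C_0$ is the absolute constant supplied by the next proof. A tensor is regular if almost all its level sets are.

**Lemma 6 (Regularity).** *Let $G$ be thin. Suppose that $|\mu_x|<6$ on $G$ and $|\mu_x|\le2\varepsilon$ elsewhere. Then every minimizer $A$ of $P(A)-\mu(A)$ is regular.*

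*Proof.* For $B\subseteq A$, let $e(B)$ count the edges between $B$ and $A\setminus B$. Since $P(A\setminus B)=P(A)-P(B)+2e(B)$, minimality gives
$$P(B)\le2e(B)+\mu(B).\tag{8}$$
Fix $x\in A$, and let $A_j$ be the set of points reachable from $x$ in at most $j$ steps inside $A$. Taking $B=\{x\}$ in (8) and using $\mu_x<6$ shows that $|A_1|\ge2$.

For $1\le j\le R$, the set $A_j$ is connected and lies in $\Lambda(x,R)$. Thinness and (2) give
$$\mu(A_j)\le6|A_j\cap G|+2\varepsilon|A_j|\le\Big(\frac35+\frac{\varepsilon(2R+1)}3\Big)P(A_j)\le\frac45P(A_j).$$
Also $e(A_j)\le6(|A_{j+1}|-|A_j|)$. Substituting these bounds and $P(A_j)\ge6|A_j|^{2/3}$ into (8) yields
$$|A_{j+1}|\ge|A_j|+\tfrac1{10}|A_j|^{2/3}.$$
Thus $|A_j|^{1/3}$ increases by at least $1/70$ at each step, and $|A\cap\Lambda(x,j)|\ge cj^3$ for $j\le R$. The same holds for $V\setminus A$, which minimizes $P+\mu$.

A split box of level $k$ contains adjacent points $x\in A$ and $x'\notin A$. The cube $\Lambda(x,\ell_k+1)$ then contains at least $c\ell_k^3$ points of each of $A$ and $V\setminus A$. By (3), it contains at least $c\ell_k^2$ boundary edges. The cubes chosen for different boxes of level $k$ have bounded overlap, so $n_k(A)\ell_k^2\le C_0P(A)$. ∎

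### 4.2 Sampling Error on Regular Sets

**Lemma 7 (Discrepancy).** *There is an absolute constant $C_1>0$ with the following property. Fix $w\in[-6,6]^V$, and put $g=(\xi-p)w$, $M=p\|w\|_1$, and*
$$D(w)=\max_{A\ \mathrm{regular}}\big\{|g(A)|-C_1\varepsilon P(A)\big\}\ \ge0.$$
*Then $\mathbb ED(w)\le C(\varepsilon M+\sqrt M)$.*

*Proof.* Let $A$ be regular, and put $a_Q=|A\cap Q|/|Q|$. Telescoping through the partitions gives
$$g(A)=\sum_{Q\in\mathcal Q_0}\sum_{x\in Q}(1_A(x)-a_Q)g_x+\sum_{k=1}^{k_*}\sum_{Q\in\mathcal Q_k}\sum_{Q'\text{ child of }Q}(a_{Q'}-a_Q)g(Q')+\sum_{Q\text{ top}}a_Qg(Q).\tag{9}$$
Only split boxes $Q$ contribute to the first two sums. The rest of the proof has three parts.

*(i) Exponential moments.* Put $Z_Q=\sum_{x\in Q}|g_x|$ at level $0$, and $Z_Q=\sum_{Q'\text{ child}}|g(Q')|$ at higher levels. The contribution of $Q$ to the first two sums is at most $Z_Q$ in absolute value. With $s_k=(p\ell_k^3)^{1/2}\ge1$, there is an absolute constant $C_2\ge1$ such that
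$$\mathbb E\exp\big(Z_Q/(48s_k)\big)\le C_2\qquad(Q\in\mathcal Q_k).\tag{10}$$
At level $0$, this follows from $Z_Q\le6\sum_{x\in Q}(\xi_x+p)$ and $p|Q|\le64$. At higher levels, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E\exp\big(\pm g(Q')/(6s_k)\big)\le\exp(p|Q'|/s_k^2)\le e.$$
Convexity over the eight children then gives (10).

*(ii) Scales up to $R$.* Fix a top box and a level $k$. A *tree* is a nonempty family $\mathcal T$ of its subboxes of levels $k,\dots,k_*$ that is closed under taking parents. There are at most $256^n$ trees with $n$ boxes, since a tree is determined by listing the selected children of its boxes in breadth-first order.

Let $Z(\mathcal T)$ be the sum of $Z_Q$ over the level-$k$ boxes of $\mathcal T$. These summands are independent. By (10) and Markov's inequality, the bound
$$Z(\mathcal T)\le48s_k\big(|\mathcal T|\log(512C_2)+3\log(1/p)\big)\tag{11}$$
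fails with probability at most $512^{-|\mathcal T|}p^3$. Call the top box *exceptional* if (11) fails for some level and some tree. Since $k_*+1\le1/p$, this has probability at most $p^2$.

Inside a split top box, the split boxes of levels at least $k$ form a tree. By regularity, the nonexceptional top boxes therefore contribute to the first two sums of (9) at most
$$C\sum_{k=0}^{k_*}s_k\Big(\sum_{j\ge k}n_j(A)+n_{k_*}(A)\log\frac1p\Big)\le CP(A)\Big(\sqrt{\frac p{\ell_0}}+\sqrt{\frac pR}\,\log\frac1p\Big)\le C\varepsilon P(A).$$

For an exceptional top box $Q$, the corresponding terms add up to $\sum_{x\in Q}(1_A(x)-a_Q)g_x$. This is at most $\sum_{x\in Q}|w_x|$ in absolute value. The sum of these bounds over exceptional boxes does not depend on $A$, and its expectation is at most $p^2\|w\|_1=pM$.

*(iii) Scales above $R$.* List the top boxes as $Q_1,\dots,Q_n$ in snake order, so that consecutive boxes share a face. Write $a_i=a_{Q_i}$. Inequality (3) on $Q_i\cup Q_{i+1}$ gives
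$$R^6|a_{i+1}-a_i|\le(4R)^4P(A;Q_i\cup Q_{i+1}).$$
Hence $\sum_i|a_{i+1}-a_i|\le CP(A)/R^2$.

Put $b_0=0$. Let $b_i$ be the projection of $b_{i-1}+g(Q_i)$ onto $[-R,R]$, and let $o_i=b_{i-1}+g(Q_i)-b_i$ be the overflow. Then
$$(b_{i-1}+g(Q_i))^2\ge b_i^2+2R|o_i|.$$
The variable $g(Q_i)$ is centered and independent of $b_{i-1}$. Taking expectations and summing yields
$$\mathbb Eb_n^2+2R\sum_i\mathbb E|o_i|\le\sum_i\mathbb Eg(Q_i)^2\le6M.$$
Summation by parts gives
$$\Big|\sum_ia_ig(Q_i)\Big|\le R\sum_{i<n}|a_{i+1}-a_i|+|b_n|+\sum_i|o_i|.$$
The first term is at most $C\varepsilon P(A)$. The other two do not depend on $A$, and their total expectation is at most $\sqrt{6M}+3M/R$. Combining this with part (ii) proves the lemma. ∎

### 4.3 Main Results

The first theorem compares optimal values. Its error bound does not depend on the size of the video.

**Theorem 8 (Equivalence of values).** *For every $\lambda>0$ and every $Y\in\mathbb R^V$, with $\operatorname{osc}Y=\max Y-\min Y$,*
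$$0\le K_p^*(Y)-\mathbb EJ_\Omega^*(Y)\le C\Big(p^{2/3}K_p^*(Y)+\sqrt{\lambda\,(\operatorname{osc}Y)\,K_p^*(Y)}\Big).$$

*Proof.* The first inequality is in Proposition 1. For the second, it suffices to prove that, for $w\in[-6,6]^V$ and $m=\Psi^*(pw)$,
$$\mathbb E\Psi^*(\xi w)\ge m-C(\varepsilon m+\sqrt m).\tag{12}$$
Indeed, one then integrates (12) over $I=[\min Y,\max Y]$ and applies (7), Proposition 1, and the Cauchy–Schwarz inequality.

Give every grid edge capacity one. Join a source to each $x$ with capacity $pw_x^+$, and join $x$ to a sink with capacity $pw_x^-$. The cut capacities are $\Psi(pw;A)$, so there is a flow of value $m$. Let $p\sigma_x$ be its net inflow at $x$ from the two terminals. Then $\sigma_x$ lies between $0$ and $w_x$, and
$$p\sigma^+(V)=p\sigma^-(V)=m,\qquad p\sigma(A)\le P(A)\quad\text{for all }A.$$
The tensor $\sigma$ is deterministic, and $p\|\sigma\|_1=2m$.

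Take $G$ from Lemma 4, and put
$$\mu=(1-C_1\varepsilon)1_G\,\sigma,\qquad\beta=\sum_{x\in\Omega\setminus G}|\sigma_x|.$$
Then $\mathbb E\beta\le Cpm$. Since $\mu^\pm\le(\xi w)^\pm$, one has $\Psi^*(\xi w)\ge\Psi^*(\mu)$.

Let $A$ minimize $\Psi(\mu;\cdot)$. It is regular by Lemma 6, so
$$\sigma(A\cap G)\le\sigma(A\cap\Omega)+\beta\le(1+C_1\varepsilon)P(A)+D(\sigma)+\beta.$$
Multiplying by $1-C_1\varepsilon$ gives $\mu(A)\le P(A)+D(\sigma)+\beta$. Consequently,
$$\Psi^*(\xi w)\ge\mu^+(V)-D(\sigma)-\beta.$$
Now $\mathbb E\mu^+(V)\ge(1-C_1\varepsilon)m-\mathbb E\beta$, and Lemma 7 applies to $\sigma$ with $M=2m$. This proves (12). ∎

The second theorem compares the entire objectives, uniformly over the background. Put
$$d=r_1r_2r_3+Hr_1+Wr_2+Tr_3,\qquad\eta=p^{2/3}+\sqrt{\frac{d\log N}{pN}}.$$
For $r_3=1$ and $H\asymp W$, as in the experiments of Shen, Xie, and Kong (2022), $\eta\to0$ when $p\to0$ and $p\min(T,HW)/\log N\to\infty$. The optimal value of (5) is at most $6\lambda pN$, which sets the scale of the errors below.

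**Theorem 9 (Equivalence of models).** *Suppose that $\eta\le1/2$. With probability at least $1-N^{-d}$, the following statements hold, the first two simultaneously for all $Y=F-L$ with $L\in\mathbb L$.*

*(i) For every $S\in[-1,1]^V$, there is $U\in[-1,1]^V$ with*
$$K_p(Y;U)+\lambda\varepsilon\|U-S\|_1\le(1+C\varepsilon)J_\Omega(Y;S)+C\eta\lambda pN.$$

*(ii) For every $U\in[-1,1]^V$, there is $S\in[-1,1]^V$ with*
$$J_\Omega(Y;S)+\lambda\varepsilon\|U-S\|_1\le(1+C\varepsilon)K_p(Y;U)+C\eta\lambda pN.$$

*(iii) Let $\mathbb L'\subseteq\mathbb L$ be nonempty and closed, possibly depending on $\Omega$. For every minimizer $(\hat L,\hat S)$ of (4) with $L$ restricted to $\mathbb L'$, there is $U$ with*
$$\|U-\hat S\|_1\le C\eta p^{1/3}N,\qquad K_p(F-\hat L;U)\le\min_{L\in\mathbb L'}K_p^*(F-L)+C\eta\lambda pN.$$

*Proof.* The favorable event is constructed first. For $Y\in[-1,1]^V$, let
$$X(Y)=\sup_{U\in[-1,1]^V\text{ regular}}\big\{|K_\Omega(Y;U)-K_p(Y;U)|-C_1\varepsilon\lambda\mathrm{TV}(U)\big\}.$$
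By (1) and (7),
$$X(Y)\le\lambda\int_{-1}^1\Big(\Big|\sum_x(\xi_x-p)(w_x^t)^+\Big|+D(w^t)\Big)dt.$$
Lemma 7 therefore gives $\mathbb EX(Y)\le C\lambda(\varepsilon pN+\sqrt{pN})$. Let $Z$ be the least number of samples whose deletion from $\Omega$ leaves a thin set. Lemma 4 gives $\mathbb EZ\le Cp^2N$.

Suppose that a function $f(\xi)$ changes by at most $b$ when one coordinate changes. Its Doob martingale has increments $(\xi_x-p)c_x$, with $c_x$ predictable and $|c_x|\le b$. Hence $\mathbb Ee^{\tau(f-\mathbb Ef)}\le e^{\tau^2b^2pN}$ for $0\le\tau\le1/b$, and
$$\mathbb P\big(f>\mathbb Ef+2b(\sqrt{pNs}+s)\big)\le e^{-s}.\tag{13}$$
This applies to $X(Y)$ with $b=12\lambda$, and to $|\Omega|$ with $b=1$. It also applies to $Z$ with $b=1$, because subsets of thin sets are thin.

Every $L\in\mathbb L$ has a Tucker representation with $d$ parameters of magnitude at most $\sqrt N$. On this parameter cube, the representation is $N^C$-Lipschitz. Thus $\mathbb L$ has a net of $\ell_1$ radius one with at most $N^{Cd}$ elements. Also $|X(Y)-X(Y')|\le6\lambda\|Y-Y'\|_1$, and $\mathbb P(\Omega=\emptyset)\le e^{-pN}\le N^{-4d}$. Apply (13) with $s=Cd\log N$ and take a union bound. With probability at least $1-N^{-d}$,
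$$\sup_{L\in\mathbb L}X(F-L)\le C\eta\lambda pN,\qquad Z\le C\eta pN,\qquad1\le|\Omega|\le CpN.\tag{14}$$
Assume (14), and fix a thin $G\subseteq\Omega$ with $|\Omega\setminus G|=Z$.

*(i)* Let $U$ minimize, over $[-1,1]^V$,
$$\mathrm{TV}(U)+(1-\varepsilon)\Big(\lambda^{-1}\sum_{x\in G}h(Y_x-U_x)+\varepsilon\|U-S\|_1\Big).$$
The fields of Proposition 2 are bounded by $(1-\varepsilon)(6+\varepsilon)<6$ on $G$, and by $\varepsilon$ elsewhere. Hence $U$ is regular by Lemma 6. Comparison with the candidate $S$ gives
$$K_G(Y;U)+\lambda\varepsilon\|U-S\|_1\le(1-\varepsilon)^{-1}J_\Omega(Y;S).$$
Regularity gives
$$K_p(Y;U)\le(1+C_1\varepsilon)K_G(Y;U)+12\lambda Z+X(Y).$$
These two inequalities and (14) prove (i).

*(ii)* Let $U'$ minimize $K_p(Y;U')+\lambda\varepsilon\|U'-U\|_1$ over $[-1,1]^V$. The minimum is at most $K_p(Y;U)$. The fields are bounded by $6p+\varepsilon\le2\varepsilon$, so $U'$ is regular by Lemma 6 with the empty thin set. Therefore
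$$K_\Omega(Y;U')\le(1+C_1\varepsilon)K_p(Y;U')+X(Y).$$
Proposition 1 supplies $S$ with $J_\Omega(Y;S)\le K_\Omega(Y;U')$ and $\|S-U'\|_1\le2|\Omega|$. Together with (14), this proves (ii).

*(iii)* First, $\hat S\in[-1,1]^V$. If $\max\hat S>1$, truncation at $1$ increases neither term of (4). It strictly decreases the total variation unless $(\hat S-1)^+$ is constant, and in that case it strictly decreases the fitting error. The lower bound is symmetric.

Put $\Phi=\min_{L\in\mathbb L'}K_p^*(F-L)\le6\lambda pN$. Part (ii) gives $J_\Omega(F-\hat L;\hat S)\le\Phi+C\eta\lambda pN$. Part (i) then gives $U$ with
$$K_p(F-\hat L;U)+\lambda\varepsilon\|U-\hat S\|_1\le\Phi+C\eta\lambda pN.$$
The first term on the left is at least $\Phi$, so both claims follow. ∎

**Remark 10.** At a critical point of SRTC, the foreground is optimal for the given background, because that subproblem is convex. Part (iii) with $\mathbb L'=\{\hat L\}$ therefore covers every critical point whose background lies in $\mathbb L$. Comparing $U$ with the zero foreground and using $|h'|\le6\lambda$ gives
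$$\mathrm{TV}(U)\le6p\|U\|_1+C\eta pN.$$
This limits the resolution of the recovered foreground for every video, and the limit does not depend on $\lambda$.

## 5. Threshold for Foreground Recovery

### 5.1 Scene Model

Let $F=L_0+\alpha1_O\in[0,1]^V$, where $L_0\in\mathbb L$, $0<\alpha\le1$, and $O\ne\emptyset$. Two assumptions are made.

1. **Shape.** On every line in direction $e_i$, the maximal runs of $O$ have length $a_i$, and the gaps have length at least $a_i$.
2. **Sparsity.** The set $O$ occupies at most a fraction $\theta$ of each frame and of each pixel's time line, and $|O|\ge\theta N/4$.

The upper bounds in the second assumption are the usual row and column sparsity conditions of robust PCA (Chandrasekaran et al., 2011). Define
$$p_c=\frac{P(O)}{6|O|}=\frac13\Big(\frac1{a_1}+\frac1{a_2}+\frac1{a_3}\Big).$$

An example is traffic in parallel lanes:
$$O=\{(x_1,x_2,t):\ (x_1-vt)\bmod ka<a,\ \ x_2\bmod2b<b\}.$$
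Here $k\ge2$, the speed $v$ divides $a$, the period $ka$ divides $H$ and $T$, and $2b$ divides $W$. Then $(a_1,a_2,a_3)=(a,b,a/v)$ and $\theta=1/k$, which gives the formula in Section 1.

Total variation ignores additive constants, so recovery is measured by the contrast between the objects and their surroundings:
$$\operatorname{con}(S)=\frac1{|O|}\sum_{x\in O}\sum_{i,\pm}\gamma_i\,(S_x-S_{x\pm a_ie_i}),\qquad\gamma_i=\frac1{6p_ca_i}.$$
The six weights sum to one. The sets $O\pm a_ie_i$ are disjoint from $O$, so $\operatorname{con}(\alpha1_O)=\alpha$.

### 5.2 Sharp Threshold

The following proposition prevents the background from absorbing the objects.

**Proposition 11.** *Let $M\in[-2,2]^V$ have rank at most $r$ as an $HW\times T$ matrix. Then*
$$\sum_{x\in O}|M_x|\le\theta\sqrt{2rN\|M\|_1}.$$

*Proof.* By Auerbach's lemma, the column space of $M$, with the $\ell_1$ norm, has a basis of unit vectors $b_j$ whose coordinate functionals have norm one. Put $u(z)=\sum_j|b_j(z)|$ and $v(t)=\|M(\cdot,t)\|_1$. Then $|M(z,t)|\le u(z)v(t)$, with $\sum_zu(z)\le r$ and $\sum_tv(t)=\|M\|_1$. Since $|M|\le2$, also $|M(z,t)|\le\sqrt{2u(z)v(t)}$. The Cauchy–Schwarz inequality and sparsity give
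$$\sum_O|M|\le\Big(2\sum_{(z,t)\in O}u(z)\sum_{(z,t)\in O}v(t)\Big)^{1/2}\le\big(2\cdot\theta Tr\cdot\theta HW\|M\|_1\big)^{1/2}.\qquad∎$$

**Theorem 12 (Sharp threshold).** *Let $\lambda\le1$, $\eta\le1/2$, and $0<\delta<1$. Put*
$$\zeta=\frac\eta\theta+\sqrt{r_3\big(\theta+\lambda+\eta+\eta p/p_c\big)}.$$
*With probability at least $1-N^{-d}$, every minimizer $(\hat L,\hat S)$ of (4) has the following properties.*

*(i) If $p\ge(1+\delta)p_c$, the objects are filled in:*
$$|\operatorname{con}(\hat S)-\alpha|+\frac1{|O|}\sum_{x\in O}|F_x-\hat L_x-\hat S_x|\le C\zeta/\delta.$$

*(ii) If $p\le(1-\delta)p_c$, their contrast is erased from both the foreground and the fitted video:*
$$|\operatorname{con}(\hat S)|+|\operatorname{con}(\hat L+\hat S-L_0)|\le C\zeta/\delta.$$

*Proof.* Put $\phi=\sum_{i,\pm}\gamma_i(1_O-1_{O\pm a_ie_i})$, so that $\operatorname{con}(S)=\langle\phi,S\rangle/|O|$. Then $\phi=1$ on $O$, $|\phi|\le1$, and $\|\phi\|_1=2|O|$.

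Expand $S_x-S_{x\pm a_ie_i}$ into differences across edges. In $6p_c\langle\phi,S\rangle$, the coefficient of an edge in direction $i$ is $1/a_i$ times the difference of two integers in $[0,a_i]$. These integers count the points of $O$ among the $a_i$ pixels on either side of the edge. Hence
$$6p_c|\langle\phi,S\rangle|\le\mathrm{TV}(S)\qquad\text{for all }S.\tag{15}$$

Take $U$ from Theorem 9(iii) with $\mathbb L'=\mathbb L$. Since $\|U-\hat S\|_1\le C\zeta|O|$, it suffices to prove the claims for $U$. Write
$$\rho=F-\hat L-U,\qquad\Delta=\hat L-L_0,\qquad m_1=\frac{\sum_xh(\rho_x)}{6\lambda},\qquad m_2=\frac{\mathrm{TV}(U)}{6p_c}.$$
Thus $\alpha1_O=\rho+U+\Delta$. Let $q=\min(p,p_c)$. Comparison with the candidates $(L_0,\alpha1_O)$ and $(L_0,0)$ in the effective model gives
$$pm_1+p_cm_2\le q\alpha|O|+C\eta pN.\tag{16}$$
By (6),
$$\sum_x|\phi_x\rho_x|\le m_1+3\lambda|O|,\qquad\|\rho\|_1\le m_1+\tfrac32\lambda N.\tag{17}$$

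Next, the background error is estimated. Put $\Delta^{i,\pm}_x=\Delta_x-\Delta_{x\pm a_ie_i}$. These tensors have entries in $[-2,2]$ and matrix rank at most $4r_3$. Moreover,
$$\|\Delta^{i,\pm}\|_1\le2\|\rho\|_1+a_i\mathrm{TV}_i(\alpha1_O-U).$$
Using (16), (17), and $|O|\le\theta N$,
$$\sum_{i,\pm}\gamma_i\|\Delta^{i,\pm}\|_1\le2\|\rho\|_1+2|O|+2m_2\le CN(\theta+\lambda+\eta+\eta p/p_c).$$
Proposition 11 and concavity of the square root now give
$$|\langle\phi,\Delta\rangle|\le\sum_{i,\pm}\gamma_i\sum_{x\in O}|\Delta_x^{i,\pm}|\le C\zeta|O|.\tag{18}$$

Pairing $\alpha1_O=\rho+U+\Delta$ with $\phi$, and using (15), (17), and (18), yields
$$\alpha|O|=\langle\phi,\rho\rangle+\langle\phi,U\rangle+\langle\phi,\Delta\rangle\le m_1+m_2+C\zeta|O|.\tag{19}$$
Substitution into (16) gives
$$(p-q)m_1+(p_c-q)m_2\le Cp\zeta|O|.$$

In case (i), $q=p_c$, so $m_1\le C\zeta|O|/\delta$. The claim follows from (17), (18), and the equality in (19). In case (ii), $q=p$, so $m_2\le C\zeta|O|/\delta$. The claim follows from (15) and (18). ∎

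For fixed $\alpha$ and $r_3$ and bounded $p/p_c$, the error $\zeta$ vanishes as $\theta,\lambda,\eta/\theta\to0$. The recovered contrast then jumps from $0$ to $\alpha$ at $p=p_c$. For example, a square of side $a$ moving one pixel per frame has $p_c=1/a$. Just below this rate it is erased, although about $a$ of its pixels are observed in each frame.

## 6. Conclusion

Under sparse random sampling, SRTC behaves as a low-rank plus smooth plus sparse decomposition of the complete video. The relative weight of the sparse term is the sampling rate times the degree of the pixel grid. The smooth foreground model fills in the moving rectangles of Section 5 only above the rate $P(O)/(6|O|)$.

The results are asymptotic in $p$. The absolute constants have not been optimized, so no numerical claim is made at the sampling rates of the original experiments. The equivalence theorems apply to arbitrary videos, whereas the explicit threshold concerns global minimizers for the scenes of Section 5.

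## Appendix A. Optimality of the Exponent

**Theorem 13.** *For every $p\le p_0$, every $\lambda>0$, and every even $n\ge8/p$, there is a nonconstant tensor $Y$ on $\mathbb Z_n^3$ such that*
$$K_p^*(Y)-\mathbb EJ_\Omega^*(Y)\ge cp^{2/3}K_p^*(Y),\qquad\sqrt{\lambda\,(\operatorname{osc}Y)\,K_p^*(Y)}\le pK_p^*(Y).$$
*Hence $p^{2/3}$ in Theorem 8 cannot be replaced by $o(p^{2/3})$.*

*Proof.* Put $m=n/2$ and $\ell=\lfloor p^{-1/3}/3\rfloor$. Let $\tau(x)=(x_1+x_2+x_3)\bmod n$, with values in $\{0,\dots,n-1\}$. Define
$$B=\{\tau<m\}\cup\{m+\ell\le\tau<m+2\ell\},\qquad Y=\alpha1_B,\qquad\alpha\ge6\lambda n/\ell.$$
Each of the $3n^2$ axis-parallel lines visits the values of $\tau$ in cyclic order. Along it, $1_B$ has four alternating blocks, of lengths $m,\ell,\ell,m-2\ell$.

*The effective model.* Assign to a subset of one line a cost equal to its number of boundary edges plus $2p$ times its number of disagreements with $B$. There are three cases.

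- The empty set and the whole line cost at least $2p(m-\ell)\ge4$.
- A set with two or more arcs costs at least $4$.
- A single arc disagrees with $B$ on some entire block, and so costs at least $2+2p\ell$.

Since $p\ell\le1$, every subset costs at least $2+2p\ell$. Each edge lies on one line and each pixel on three. Integrating over levels in $(0,\alpha)$ therefore gives
$$\mathrm{TV}(U)+6p\|Y-U\|_1\ge6\alpha n^2(1+p\ell)\qquad\text{for all }U.$$
By (6) and the choice of $\alpha$,
$$K_p^*(Y)\ge6\lambda\alpha n^2(1+p\ell)-9\lambda^2pn^3\ge6\lambda\alpha n^2\big(1+\tfrac34p\ell\big).\tag{20}$$
This already proves the second assertion.

*The sampled model.* Let $A$ contain $\{\tau<m\}$. Add every $x$ with $m\le\tau(x)<m+2\ell$ for which some $z\in\mathbb Z_{\ge0}^3$ satisfies
$$x+z\in\Omega,\qquad m+\ell\le\tau(x)+\|z\|_1<m+2\ell.$$
If $x\in A$ and $\tau(x)\ge1$, then $x-e_i\in A$ for each $i$. Thus $A$ meets every line in one proper arc, and $P(A)=6n^2$.

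Taking $z=0$ shows that $A\supseteq B\cap\Omega$. The only observed disagreements between $A$ and $B$ therefore lie among the $\ell n^2$ pixels with $m\le\tau<m+\ell$. Such a pixel belongs to $A\cap\Omega$ with probability at most $p\cdot p(2\ell)^3\le p/2$. Proposition 1 gives
$$\mathbb EJ_\Omega^*(Y)\le\mathbb EK_\Omega(Y;\alpha1_A)\le6\lambda\alpha n^2\big(1+\tfrac12p\ell\big).$$
Together with (20), this yields $\mathbb EJ_\Omega^*(Y)\le(1-p\ell/8)K_p^*(Y)$. Finally, $p\ell\ge cp^{2/3}$. ∎
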